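# A convergence criterion for multiplier methods with smooth penalty functions in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which smooth separable penalty functions give a convergent multiplier method when the penalty parameter stays between positive bounds. Convergence means that, for every convex program with a Slater point and a nonempty compact solution set, and every run with bounded primal iterates, all limit points of the multipliers and of the averaged primal iterates are optimal. We give a sufficient condition that involves only a bounded number of updates of one small multiplier. It is also necessary whenever small multipliers can decrease geometrically. If, in addition, the update is definable in the real exponential field, a violation makes the multipliers converge to a non-optimal point on some convex program. For the shifted penalties of Castillo, Matioli and Quintana with a definable kernel, the criterion is exact for all values of the parameters $p,q$. Outside one half-strip, we also find the pairs $(p,q)$ for which every kernel in their family works. Some members of the family fail on a linear program in two variables.

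**Key words:** Multiplier methods, proximal point methods, convex programming, o-minimal structures.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex. We study the problem

$$(P)\qquad f^*=\inf\{f(x): g_i(x)\le 0,\ i=1,\dots,m\}.$$

Its Lagrangian is $\ell(x,\mu)=f(x)+\sum_i\mu_ig_i(x)$, and its dual is

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x\ell(x,\mu).$$

Two hypotheses are in force throughout.

- (A1) The solution set of (P) is nonempty and compact.
- (A2) Some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

**Remark 1:** Under these hypotheses (D) has value $f^*$, and the sets $\{\mu\ge0:d(\mu)\ge\beta\}$ are compact.

A multiplier method with a smooth penalty minimizes an augmented Lagrangian and then replaces each $\mu_i$ by $U(g_i(x)/r,\mu_i)$, where the scalar function $U$ is determined by the penalty [3, Ch. 5]. When $r$ is not driven to zero, the classical convergence theorems cover three groups of updates.

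- Shifts $U(y,\mu)=\theta'(y+(\theta')^{-1}(\mu))$, which are dual to Bregman proximal methods [9, 12, 20]. Recent work on them includes [6, 13].
- Rescalings $U(y,\mu)=\mu\theta'(y)$, under conditions that bound $\theta'$ below by an exponential [11, 17].
- Updates in which the penalty parameter of a constraint is at most proportional to its multiplier [1, 2, 19].

Castillo, Matioli and Quintana [5] consider one family, with a kernel $\theta$ and parameters $p,q$, that contains methods of all three kinds. They state convergence for $p+q\ge2$. These are all sufficient conditions. The axiomatic theory of Dolgopolik [7] has necessary conditions, but they concern the problem, such as a zero duality gap, and not the update.

We give a condition on the update that is both necessary and sufficient. Say that a method has a *trap* if there are arbitrarily small multipliers that can go through a fixed number of updates, with bounded constraint values adding up to at least one, without ever rising above their initial value. With convergence understood as in Definition 2.1 (bounded runs, averaged primal iterates), the results are as follows.

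1. A method without a trap converges. If small multipliers can decrease geometrically, the converse holds. If the update is also tame (definable in the real exponential field), a trap produces a convex program on which the multipliers converge to a non-optimal point (Theorem 4.1). No homogeneity, shift or rescaling structure is assumed.
2. In the family of [5], with a tame kernel, the absence of traps is necessary and sufficient for all $p,q$ (Theorem 4.2). Proposition 4.3 works out the whole $(p,q)$-plane for the quadratic-logarithmic kernel.
3. Outside the half-strip $\{p<1,\ 0<q\le1\}$, we find the pairs $(p,q)$ for which all kernels of [5] give a convergent method (Theorem 4.3). In particular, [5, Proposition 4.4] does not hold for $q>0$, $q\ne1$.
4. For $q\ge10$ and a suitable kernel, the method of [5] fails on a linear program in two variables. On the same program the exponential multiplier method can fail if the constraints have separate, varying penalty parameters (Theorem 4.4).

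For kernels that are not tame the half-strip is left open. We make no positive claim about primal iterates that are not averaged.

## 2 Primal method

Let $\mathcal P$ be the class of functions $P:\mathbb R\times\mathbb R_{++}\to\mathbb R\cup\{+\infty\}$ with the following properties.

- (P1) $P(\cdot,\mu)$ has domain $(-\infty,b_\mu)$ with $0<b_\mu\le+\infty$, and $\Omega=\{(y,\mu):y<b_\mu\}$ is open. The derivatives $U=\partial P/\partial y$ and $U_1'=\partial U/\partial y$ are continuous and positive on $\Omega$.
- (P2) $U(0,\mu)=\mu$.
- (P3) If $b_\mu<+\infty$, then $U(y,\mu)\to+\infty$ as $y\to b_\mu$.

A *method* is a pair $(P,\bar a)$ with $P\in\mathcal P$ and $\bar a\ge1$. The number $\bar a$ bounds the ratio between the penalty parameters of different constraints. The usual choice, and that of [5], is $\bar a=1$.

**Algorithm 1.**

Data: $0<\underline r\le\bar r$, $\mu^0\in\mathbb R^m_{++}$.

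$k=0$

REPEAT

$$
\begin{aligned}
&\text{Choose } r^k\in[\underline r,\bar r]\text{ and } a_1^k,\dots,a_m^k\in[1,\bar a].\\
&\text{Compute } x^{k+1}\in\operatorname*{argmin}_x\Big\{f(x)+\sum_{i=1}^m\frac{r^k}{a_i^k}\,P\big(a_i^kg_i(x)/r^k,\ \mu_i^k\big)\Big\}.\\
&\mu_i^{k+1}=U\big(a_i^kg_i(x^{k+1})/r^k,\ \mu_i^k\big),\quad i=1,\dots,m.\\
&k=k+1.
\end{aligned}
$$

Let $L_k$ be the convex function minimized at iteration $k$. If $L_k(x^{k+1})$ is finite and $\mu^{k+1}$ is given by the update, then $L_k$ and $\ell(\cdot,\mu^{k+1})$ have the same directional derivatives at $x^{k+1}$. Hence

$$x^{k+1}\text{ minimizes }L_k\iff x^{k+1}\text{ minimizes }\ell(\cdot,\mu^{k+1}).\tag{1}$$

A *run* is an infinite sequence generated by Algorithm 1. It is *bounded* if $\{x^k\}$ is bounded; Remark 2 shows that this is often automatic. Its averages are

$$\bar x^k=\sum_{j=1}^k\frac{x^j}{r^{j-1}}\Big/\sum_{j=1}^k\frac1{r^{j-1}}.$$

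**Definition 2.1.** A method is *dually convergent* if, for every problem satisfying (A1) and (A2) and every bounded run, all limit points of $\{\mu^k\}$ solve (D). It is *convergent* if, in addition, all limit points of $\{\bar x^k\}$ solve (P).

Two further properties are assumed only where stated. The first says that a sufficiently slack constraint releases its multiplier at a geometric rate.

- (R) There are $B_0>0$ and $\rho\in(0,1)$ with $U(-B_0,\mu)\le\rho\mu$ for all small $\mu$.

The second is tameness. A set or function is *tame* if it is definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. A method is tame if $U$ is. This covers every function built from finitely many algebraic operations, real powers, exponentials, logarithms and case distinctions.

By Wilkie's theorem [21], every tame subset of $\mathbb R$ is a finite union of points and intervals. It follows that a tame function on a half-line is eventually monotone and $C^1$, and that its derivative is tame [8].

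### 2.1 Examples

**Example 2.1.** Let $\mathcal F$ be the family of $C^2$ functions $\theta$ with domain $(-\infty,b)$, $0<b\le+\infty$, such that

$$\theta''>0,\qquad \lim_{t\to-\infty}\theta'(t)=0,\qquad\lim_{t\to b}\theta'(t)=+\infty,\qquad\inf_{[0,b)}\theta''>0.$$

This is the family of [5], with $\theta''$ required to be continuous and positive. Put $\psi=(\theta')^{-1}$. For $p,q\in\mathbb R$ and $c>0$, the shifted penalty of [5] belongs to $\mathcal P$ and has the update

$$U(y,\mu)=\frac{\mu^{1-q}}c\,\theta'\big(y\mu^{1-p}+\tilde y\big),\qquad\tilde y=\psi(c\mu^q).\tag{2}$$

It is convenient to work with $\Psi(v)=\psi(ce^v)$. A $C^1$ function $\Psi$ on $\mathbb R$ arises from some $\theta\in\mathcal F$ exactly when

$$\Psi'>0,\quad\Psi(-\infty)=-\infty,\quad\Psi(+\infty)>0,\quad\Psi'(v)=O(e^v)\text{ as }v\to+\infty.\tag{3}$$

The equation $U(y,e^u)=e^{u+h}$ is equivalent to

$$y=e^{(p-1)u}\,[\Psi(qu+h)-\Psi(qu)].\tag{4}$$

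For $q\ne0$, set $\beta=(p-1)/q$ and $\omega(v)=e^{\beta v}\Psi'(v)$. With $\mu=e^u$ we then have

$$y=\int_0^he^{-\beta v}\omega(qu+v)\,dv,\qquad\omega(qu)=\frac{c\,\mu^{p+q-1}}{\theta''(\tilde y)}.\tag{5}$$

**Example 2.2.** The exponential method [20] has $U=\mu e^y$, and the modified barrier method [16] has $U=\mu/(1-y)$. Both satisfy (R). The $M^2BF$ method [15] has $U=\mu/(1-\mu y)$ and does not. All three are tame and of the form (2).

**Example 2.3.** The quadratic-logarithmic kernel of Ben-Tal and Zibulevsky [2] is the tame function $\theta_Q\in\mathcal F$ with

$$\theta_Q'(t)=1+t\quad(t\ge-\tfrac12),\qquad\theta_Q'(t)=-\frac1{4t}\quad(t\le-\tfrac12).$$

Penalty parameters proportional to the multipliers correspond to $(p,q)=(2,0)$.

## 3 Dual method

Algorithm 1 is a proximal method for (D), with a distance-like function given by the conjugate of $P(\cdot,\mu)$. We need only its standard ascent property. For a run, write $y_i^k=g_i(x^k)/r^{k-1}$.

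**Proposition 3.1.** *Every run has the following properties.*

1) *$\{d(\mu^k)\}_{k\ge1}$ is nondecreasing with limit $d_\infty\le f^*$, and $\{\mu^k\}$ is bounded.*

2) *$0\le y_i^k(\mu_i^k-\mu_i^{k-1})\to0$ for each $i$.*

3) *For each $\delta>0$, both $y_i^k$ and $\mu_i^k-\mu_i^{k-1}$ tend to zero along the indices with $\mu_i^{k-1}\ge\delta$.*

*Proof:* By (1), $d(\mu^k)=\ell(x^k,\mu^k)$. Hence

$$d(\mu^{k-1})\le\ell(x^k,\mu^{k-1})=d(\mu^k)-r^{k-1}\sum_iy_i^k(\mu_i^k-\mu_i^{k-1}).$$

Each term of the sum is nonnegative by (P1) and (P2). Weak duality and Remark 1 now give 1) and 2).

For 3), let $I\subset\mathbb R_{++}$ be a compact interval containing the values $\mu_i^{k-1}\ge\delta$. For small $\eta>0$, the numbers $|U(\pm\eta,\mu)-\mu|$ with $\mu\in I$ are defined and bounded away from zero. By 2), only finitely many of these indices have $|y_i^k|\ge\eta$. Thus $y_i^k\to0$ along them, and uniform continuity of $U$ near $\{0\}\times I$ gives the other limit. □

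### 3.1 Paths, traps and potentials

We now follow a single multiplier, with no optimization problem attached.

A *step* of *value* $y$ leads from $\mu$ to $s=U(ay,\mu)$ for some $a\in[1,\bar a]$. A *path* is a sequence $\mu_0,\mu_1,\dots$ together with steps of value $y_j$ from $\mu_{j-1}$ to $\mu_j$. It is a *$B$-path* if all $|y_j|\le B$. The *length* of a finite path is its number of steps, and its *gain* is $\sum_jy_j$.

**Definition 3.1.** A method has a *trap* if there are $B>0$ and $l\in\mathbb N$ such that, for arbitrarily small values of $\mu_0$, some $B$-path of length $l$ satisfies

$$\mu_j\le\mu_0\quad(j=1,\dots,l),\qquad y_1+\dots+y_l\ge1.\tag{6}$$

**Definition 3.2.** A method *has potentials* if for all $B,\varepsilon>0$ there are $\delta>0$ and a nondecreasing $H:(0,\delta]\to\mathbb R$ such that

$$y\le\varepsilon+H(s)-H(\mu)\tag{7}$$

for every step from $\mu$ to $s$ with $|y|\le B$ and $\mu,s\le\delta$.

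Inequality (7) says that, near zero and up to $\varepsilon$, the update dominates a shift. The three groups in the Introduction correspond to $H=\psi$, to a multiple of $\log\mu$, and to $H=0$.

**Lemma 3.1.** *Let $0<\mu\le s$ and $B>0$.*

1) *There is a nondecreasing path from $\mu$ to $s$ whose values equal $1$, except for the last, which lies in $[0,1]$. We call it a climb.*

2) *There is a nonincreasing path from $s$ to $\mu$ whose values equal $-B$, except for the last, which lies in $[-B,0]$. We call it a descent.*

*Proof:* Use $a=1$. For 1), take steps of value $1$ as long as they are defined and end below $s$. When this is no longer possible, (P3) and the intermediate value theorem provide the last step. If the process never stopped, the points would increase to some $\mu_*\le s$. Continuity would then give $U(y,\mu_*)\le\mu_*$ for small $y>0$, which is false. The proof of 2) is the same. □

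For the next two results we also allow *jumps*. A jump goes from any $\mu$ to any $s\ge\mu$ and has value $0$. A *chain* is a finite sequence of jumps and of steps with $|y|\le B$. Its length counts both kinds of moves, and it is *closed* if it ends where it starts.

**Lemma 3.2.** *Given a closed chain of length $2h$ and gain $G$, there is a closed chain through some of the same points, with length $h+1$ and gain $G'$, such that $G'+2B\ge(G+2B)/2$.*

*Proof:* We use the sign-change argument of the horizontal chord theorem. Index the points modulo $2h$ and let $D_j=\mu_{j+h}-\mu_j$. Since $D_{j+h}=-D_j$, there is $j$ with $D_j\ge0\ge D_{j+1}$.

Consider the arc from index $j+1$ to $j+h+1$ and the arc from $j+h$ to $j+2h$. Neither ends above its starting point, so each can be closed by one jump. Their gains add up to $G-y_{j+1}+y_{j+h+1}\ge G-2B$. One of them therefore has gain at least $G/2-B$. □

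**Proposition 3.2.** *A method has potentials if and only if it has no trap.*

*Proof:* If a method had both, we could sum (7) with $\varepsilon=1/(2l)$ along a path satisfying (6) and obtain $1\le1/2$.

Now suppose that no $\delta$ and $H$ exist for some $B$ and $\varepsilon$. We may assume $B\ge1$. Fix $j_0\ge1$ with $\varepsilon2^{j_0}/4\ge2B+1$, and put

$$l_0=2^{j_0}+2,\qquad l=\lceil l_0(B+1)\rceil+1.$$

Given any $\delta>0$, we construct a $B$-path of length $l$ in $(0,\delta]$ that satisfies (6).

*A closed chain.* We follow the classical construction of a potential from a cyclic inequality, as in [18, Theorem 24.8]. Let $V(\mu)\ge0$ be the supremum of

$$\text{gain}-\varepsilon\cdot(\text{number of steps})$$

over all chains in $(0,\delta]$ that start at $\mu$. Jumps are free, so $V$ is nonincreasing. Also $V(\mu)\ge y-\varepsilon+V(s)$ for each step from $\mu$ to $s$ within $(0,\delta]$ with $|y|\le B$. If $V$ were finite, $H=-V$ would satisfy (7). So $V(\mu)=+\infty$ for some $\mu$.

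Any chain from this $\mu$ can be closed by a jump to $\delta$ followed by one fixed descent. Hence there is a closed chain whose gain exceeds $\varepsilon$ times its number of steps. After merging cyclically consecutive jumps, its gain exceeds $\varepsilon/2$ times its length.

*Shortening.* Repeat this chain until its length is at least $2^{j_0}$. Let $2^j$ be the least power of two not smaller than that length, and insert steps of value $0$ to reach length $2^j+2$. The gain is at least $\varepsilon2^j/4$.

Lemma 3.2 turns length $2^j+2$ into $2^{j-1}+2$. After $j-j_0$ applications we have a closed chain in $(0,\delta]$ of length $l_0$ and gain at least $\varepsilon2^{j_0}/4-2B\ge1$.

*Removing the jumps.* Start this chain at its highest point and replace each jump by a climb. The result is a $B$-path that never exceeds its starting point, has gain at least $1$, and has at most $l_0$ values different from $1$. If its length is at most $l$, pad it with steps of value $0$. Otherwise keep its first $l$ steps, whose gain is at least $l-l_0-l_0B\ge1$. □

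### 3.2 Convex programs with prescribed iterates

Call an infinite path *vanishing* if its values are bounded and $\mu_k=O(\sigma^k)$ for some $\sigma\in(0,1)$. Call it *$m$-positive* if any $m$ consecutive values add up to at least $1$.

We show that every vanishing path occurs in a run. Smooth convex functions with oscillating minimizers were used for other counterexamples in [4, 10]. Here one extra active constraint serves as a clock that tells the objective function which iteration has been reached.

**Proposition 3.3.** *Let a vanishing path and integers $m\ge1$, $N\ge2$ be given. There are sequences $z_k\to0$, $\nu_k\to1$ and a coercive convex function $f\in C^N(\mathbb R^{m+1})$ such that, from some index on,*

$$x^k=(z_k,y_{k+1},\dots,y_{k+m}),\qquad\mu^k=(\nu_k,\mu_{k+1},\dots,\mu_{k+m})$$

*is a run with $r^k=1$ for the problem $\min\{f(x):x\le0\}$.*

*If the path is $m$-positive and $\Delta>0$, then $f$ can be chosen so that $f^*\ge d(\lim\mu^k)+\Delta$.*

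*Proof:* Let $|y_k|\le B$ and $\mu_k=O(\sigma^k)$.

*The clock.* Put $\kappa=U_1'(0,1)$. Choose $\eta\in(0,1)$ such that $U_1'$ is defined and lies in $[\kappa/2,2\kappa]$ on $[0,\eta]\times[1-\eta,1]$. Choose $\Lambda\ge1$ with $\sigma(1+2\kappa/\Lambda)^{N+1}<1$, and set $z_0=\eta/\Lambda$.

Given $z_{k-1}\in(0,z_0]$, the function $z\mapsto U(z,1-\Lambda z_{k-1})-(1-\Lambda z)$ is negative at $0$ and positive at $z_{k-1}$. Let $z_k$ be its zero between them, and put $\nu_k=1-\Lambda z_k$. Then $\nu_k=U(z_k,\nu_{k-1})$, and the mean value theorem gives

$$1+\frac\kappa{2\Lambda}\le\frac{z_{k-1}}{z_k}\le1+\frac{2\kappa}\Lambda.\tag{8}$$

In particular $z_k\to0$ and $\mu_{k+i}=o(z_k^{N+1})$.

*The objective.* For $k\ge k_0$ and $i=1,\dots,m$, define

$$\alpha(z_k)=z_k^{N+1},\qquad\gamma_i(z_k)=\frac{y_{k+i}}{8B}+\arcsin\frac{8B\mu_{k+i}}{z_k^{N+1}}.$$

Take $k_0$ so large that $\alpha\le1/2$ and $|\gamma_i|\le1/4$.

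Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[z_{k+1},z_k]$, interpolate $\alpha$ and $\gamma_i$ between their endpoint values with the weight $\chi((z-z_{k+1})/(z_k-z_{k+1}))$. Keep them constant for $z\ge z_{k_0}$, and set them to zero for $z\le0$. By (8), on $(0,z_{k_0}]$ and for $0\le j\le N$,

$$\alpha(z)\ge z^{N+1}/C,\qquad|\alpha^{(j)}(z)|\le Cz^{N+1-j},\qquad|\gamma_i^{(j)}(z)|\le Cz^{-j},\tag{9}$$

where $C$ does not depend on $k_0$.

Let $W$ be a smooth convex function with $W=0$ on $[-1/2,1/2]$ and $W''(v)\ge1$ for $|v|\ge3/4$. Put

$$E_i(z,v)=W(v)+\alpha(z)\,[1-\cos(v-\gamma_i(z))],$$

$$f(z,w)=\frac\Lambda2z^2-z+\sum_{i=1}^mE_i\Big(z,\frac{w_i}{8B}\Big).$$

By (9), the derivatives of order at most $N$ of $E_i-W$ are $O(z)$ as $z\to0^+$, uniformly in $v$. So $f\in C^N$. It is coercive, and hence (A1) and (A2) hold.

*Convexity.* Write $E=E_i$ and let $z>0$. We claim that $E_{vv}\ge\alpha/2$. For $|v|\le3/4$ this follows from $\cos1>1/2$, and elsewhere from $1-\alpha\ge\alpha/2$.

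By (9), $E_{zv}=O(z^N)$ and $E_{zz}=O(z^{N-1})$, and both vanish for $z\ge z_{k_0}$. Therefore, with $C'$ independent of $k_0$,

$$E_{zz}-E_{zv}^2/E_{vv}\ge-C'z_{k_0}^{N-1}\ge-\Lambda/m$$

when $k_0$ is large. So $\frac\Lambda{2m}z^2+E_i$ has a positive semidefinite Hessian for $z>0$. The same is true for $z\le0$, where $E_i=W$. Summing over $i$ shows that $f$ is convex.

*The run.* The functions $\alpha$ and $\gamma_i$ are constant near $z_k$, and $W$ vanishes near $y_{k+i}/(8B)$. Thus

$$\frac{\partial f}{\partial z}(x^k)=\Lambda z_k-1=-\nu_k,\qquad\frac{\partial f}{\partial w_i}(x^k)=-\mu_{k+i}.$$

Hence $x^k$ minimizes $\ell(\cdot,\mu^k)$. The multiplier updates hold by construction, so by (1) we have a run.

*The gap.* If the path is $m$-positive, add $\Delta\max\{0,1-\sum_iw_i\}^{N+1}$ to $f$. This convex $C^N$ term vanishes with its gradient at each $x^k$, so the run is unchanged. For $x\le0$ we now have $f(x)\ge\Delta$. On the other hand, $\lim\mu^k=(1,0,\dots,0)$, and the Lagrangian $f+z$ for this multiplier vanishes at $(0,y_1,\dots,y_m)$. So $d(\lim\mu^k)\le0$. □

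## 4 Convergence results

We first prove sufficiency. The passage from summed constraint values to the averaged iterates follows Tseng and Bertsekas [20].

**Proposition 4.1.** *A method that has potentials is convergent.*

*Proof:* Consider a bounded run, and let $B$ bound all $|y_i^k|$. Fix $\varepsilon>0$ and take $\delta$ and $H$ from Definition 3.2. After decreasing $\delta$ we may assume that $H$ is continuous at $\delta$. Redefine $H(\mu)=H(\delta)$ for $\mu>\delta$. We claim that, for all large $k$,

$$y_i^k\le\varepsilon+H(\mu_i^k)-H(\mu_i^{k-1}).\tag{10}$$

If both multipliers are at most $\delta$, this is (7). The remaining indices are of two kinds.

- If $\mu_i^{k-1}\ge\delta/2$, Proposition 3.1(3) gives $y_i^k\to0$. It also shows that both multipliers are at least $\delta-o(1)$, so the difference of the values of $H$ tends to zero.
- If $\mu_i^{k-1}<\delta/2$ and $\mu_i^k>\delta$, Proposition 3.1(2) gives $y_i^k\to0$, and the difference of the values of $H$ is nonnegative.

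This proves (10). Since $H$ is bounded above, $\sum_{j\le k}y_i^j\le\varepsilon k+O(1)$. By convexity, $\limsup g_i(\bar x^k)\le\bar r\varepsilon$. As $\varepsilon$ is arbitrary, every limit point of $\{\bar x^k\}$ is feasible.

Next we show that

$$\liminf_{k\to\infty}\mu_i^ky_i^k\ge0.\tag{11}$$

Let $\eta>0$ and consider the indices with $y_i^k<0$. If $\mu_i^{k-1}<\eta$, then $|\mu_i^ky_i^k|\le B\eta$. Along the other indices the product tends to zero by Proposition 3.1. This gives (11).

Since $f(x^k)=d(\mu^k)-r^{k-1}\sum_i\mu_i^ky_i^k$, we get $\limsup f(x^k)\le d_\infty$. By convexity, any limit point $\bar x$ of the averages satisfies $f^*\le f(\bar x)\le d_\infty\le f^*$. So $\bar x$ solves (P) and $d_\infty=f^*$. Because $d$ is upper semicontinuous, every limit point of $\{\mu^k\}$ solves (D). □

**Remark 2:** Under (R), inequality (11) holds for every run. Indeed, for a step of value $y\le-B_0$ from a small $\mu$ to $s$, we have $|sy|\le\frac\rho{1-\rho}\,y(s-\mu)$, and Proposition 3.1(2) applies. Consequently, if (R) holds and $f$ has bounded level sets, every run is bounded.

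**Proposition 4.2.** *Suppose that a method satisfies (R) and has a trap.*

1) *There is a vanishing path with $\limsup_k\frac1k\sum_{j\le k}y_j>0$.*

2) *If the method is tame, there is a vanishing path that is $m$-positive for some $m$.*

*Proof:* Take $B\ge\max\{1,B_0\}$ and $l$ as in Definition 3.1. Call $s$ a *trap level* if a $B$-path satisfying (6) starts at $s$. All points below lie in an interval $(0,\mu_0]$, with $\mu_0\le1$, on which (R) applies.

1) From a trap level $s$, follow the path (6), climb back to $s$, and repeat. This gives an infinite path in $(0,s]$. For $j\ge1$, the first $l+j$ steps of a round have gain at least $j$, and $j\ge(l+j)/(l+1)$. So the first $k$ steps of the infinite path have gain at least

$$\frac k{l+1}-lB-1.\tag{12}$$

Put $K=\lceil4B(l+1)\rceil$ and $\sigma=\rho^{1/(2K+4)}$. Suppose we have built a $B$-path of length $T\ge0$ with $\mu_k\le\sigma^k$ throughout. Choose a trap level $s<\mu_T$ so small that the descent from $\mu_T$ to $s$ has length $D\ge\max\{2,T\}$. Append this descent, and then $KD$ steps of the infinite path from $s$.

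The new length is at most $(K+2)D$. Before the last step of the descent, $\mu_k\le\rho^{k-T}\sigma^T\le\sigma^k$. From that step on,

$$\mu_k\le s\le\rho^{D-1}\le\sigma^{(K+2)D}\le\sigma^k.$$

By (12), the total gain is at least $-2BD+4BD-lB-1$. Iterating, we obtain a vanishing path whose means have upper limit at least $2B/(K+2)$.

2) The set of trap levels is tame and accumulates at $0$, so it contains an interval $(0,\delta)$. From any point of this interval we can therefore follow $\lceil B\rceil+2$ paths (6) in succession, and then one step of value $-B$. This gives, for every small $\mu$, a $B$-path of a fixed length $m$ that starts at $\mu$, stays in $(0,\mu]$, ends in $(0,\rho\mu]$ and has gain at least $2$. Call any such path a *block*.

Cover $[-B,B]^m$ by finitely many cubes of side $1/m$. For at least one cube, the starting points of blocks whose vector of values lies in that cube accumulate at $0$. They form a tame set, so they include all small $\mu$. Concatenate infinitely many blocks from this cube.

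The resulting path satisfies $\mu_k=O(\rho^{k/m})$. Any $m$ consecutive values contain one value from each position in a block. Their sum differs from the gain of the first block by at most $m\cdot\frac1m=1$, so it is at least $1$. □

**Theorem 4.1.** *For a method that satisfies (R), the following are equivalent.*

- (a) *The method is convergent.*
- (b) *It has no trap.*
- (c) *It has potentials.*

*If the method is also tame, these are equivalent to*

- (d) *The method is dually convergent.*

*When (b) fails, the failure of (a) occurs with $r^k=1$ on a problem $\min\{f(x):x\le0\}$ in two variables, with $f$ convex, coercive and of class $C^N$ for any prescribed finite $N$. In the tame case there is such a problem, possibly in more variables, on which the multipliers converge to a non-optimal point.*

*The implications (b) ⇔ (c) ⇒ (a) ⇒ (d) need neither (R) nor tameness.*

*Proof:* The last assertion follows from Propositions 3.2 and 4.1.

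Suppose that (R) holds and there is a trap. Apply Proposition 3.3 with $m=1$ to the path of Proposition 4.2(1). The run is bounded, and its averages have a limit point whose second coordinate is positive. So (a) fails. In the tame case, apply Proposition 3.3 to the path of Proposition 4.2(2). Then $d(\lim\mu^k)<f^*$, so (d) fails. □

**Remark 3:** The criterion also proves convergence beyond the rule of [2], which takes $U(y,\mu)=\mu\,\theta_Q'(y/\pi(\mu))$ with $\pi(\mu)=O(\mu)$. Let $\pi$ be continuous and positive, with $\pi(\mu)=\mu\log^2\mu$ near $0$. A step with $|y|\le B$ from a small $\mu$ ends above $\mu^3$, so a path (6) would stay above $\mu_0^{3^l}$. One of its steps has value at least $1/l$, and that step ends above $1/(l\,9^l\log^2\mu_0)$. This exceeds $\mu_0$ when $\mu_0$ is small. So there is no trap, and the method is convergent.

### 4.1 Penalty functions with shift

In this subsection $\bar a=1$ and $U$ is given by (2), with $\theta\in\mathcal F$ and any $c>0$. Case (i) below with $p=1$ is the Bregman case, and the estimate in case (ii) is the one behind [2] and [5].

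**Lemma 4.1.** *The method has potentials for every $\theta\in\mathcal F$ in each of the following cases:*

$$\text{(i) } q=1,\ p\ge1;\qquad\text{(ii) } q\le0,\ p+q\ge2;\qquad\text{(iii) } q=0,\ p<1.$$

*Proof:* A step from $\mu$ to $s$ has value $y=\mu^{p-1}[\psi(c\mu^{q-1}s)-\psi(c\mu^q)]$.

(i) Take $H(\mu)=\int_1^\mu t^{p-1}c\,\psi'(ct)\,dt$. Since $t^{p-1}$ is nondecreasing, $y\le H(s)-H(\mu)$.

(ii) Let $M=\sup_{[c,\infty)}\psi'$, which is finite. For $\mu<s\le\delta\le1$ we have $y\le cM\mu^{p+q-2}(s-\mu)\le cM\delta$. So $H=0$ works for small $\delta$.

(iii) Let $\lambda=\theta''(\psi(c))/c$. As $\mu\to0$, we have $s/\mu=1+\lambda y\mu^{1-p}(1+o(1))$, uniformly for $|y|\le B$. For $H(\mu)=-\mu^{p-1}/(\lambda(1-p))$ this gives $H(s)-H(\mu)=y+o(1)$. □

**Lemma 4.2.** *Let $\theta$ be tame and $q\ne0$. Then $\omega(qu)$ has a limit in $[0,+\infty]$ as $u\to-\infty$. If the limit is finite, (R) holds. If it is infinite, the method has potentials.*

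*Proof:* The limit exists by tameness. If it is finite, (5) shows that the steps with $h=-1$ from small $\mu$ have bounded values. This gives (R).

Otherwise $\xi=1/\omega$ tends to $0$ at the relevant end of the line. Its derivative has a limit there, which must be $0$. Hence $\xi(v+t\xi(v))/\xi(v)\to1$, uniformly for bounded $t$.

Write $h=t\,\xi(qu)$. Uniformly for $|t|\le B+1$, as $u\to-\infty$,

$$y=\int_0^he^{-\beta v}\omega(qu+v)\,dv=t+o(1),\qquad\int_u^{u+h}\omega(qv)\,dv=t+o(1).$$

Since $y$ increases with $h$, every step with $|y|\le B$ from a small $\mu$ has $|t|\le B+1$. So $H(\mu)=\int_0^{\log\mu}\omega(qv)\,dv$ satisfies (7) for small $\delta$. □

**Theorem 4.2.** *Let $\theta\in\mathcal F$ be tame, $\bar a=1$, $c>0$, and let $p,q\in\mathbb R$ be arbitrary. For the update (2), statements (a)–(d) of Theorem 4.1 are equivalent.*

*Proof:* The method is tame, and it either satisfies (R) or has potentials. For $q\ne0$ this is Lemma 4.2. For $q=0$ and $p<1$ it is Lemma 4.1. For $q=0$ and $p\ge1$, we have $U(-1,\mu)/\mu\le\theta'(\psi(c)-1)/c<1$ when $\mu\le1$. In all cases Theorem 4.1 gives the result. □

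**Proposition 4.3.** *For $\theta=\theta_Q$, the method is not dually convergent if*

$$(p,q)=(1,0),\qquad\text{or}\qquad1\le p+q<2\ \text{ and }\ p-q>1.\tag{13}$$

*For all other $(p,q)$ it is convergent.*

*Proof:* Since $\theta_Q''\le1$,

$$U(y,\mu)\le\mu+y\mu^{2-p-q}/c\qquad(y\ge0).\tag{14}$$

Assume (13). Consider $j$ steps of value $-2c$ followed by one step of value $2cj+1$. This path has gain $1$. By Theorem 4.2 it suffices to find $j$ for which it ends below its starting point $\mu$ whenever $\mu$ is small.

If $(p,q)=(1,0)$, then $U(-2c,\mu)=\rho\mu$ with $\rho<1$. By (14) the path ends at or below $\rho^j(1+(2cj+1)/c)\mu$, so a large $j$ works.

In the other case, $\tilde y\le c\mu^q\le c\mu^{1-p}$ for $\mu\le1$. Since $\theta_Q'(t)\le1/(4|t|)$ for $t<0$, we get $U(-2c,\mu)\le\mu^{p-q}/(4c^2)$. If $(p-q)^j(2-p-q)>1$, then (14) shows that the path ends at $o(\mu)$.

Now assume that (13) fails. We exhibit potentials.

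- Let $q\le0$. Then $p+q\ge2$ or $p+q<1$. Lemma 4.1 applies unless $q<0$ and $p+q<1$. In that case $\omega(qu)=c\mu^{p+q-1}\to\infty$, and Lemma 4.2 applies.
- Let $q>0$ and $p-q<1$. For small $\mu$ we have $\tilde y=-1/(4c\mu^q)$, so $\omega(qu)=\mu^{p-q-1}/(4c)\to\infty$. Lemma 4.2 applies.
- Let $q>0$ and $p-q=1$. If the argument of $\theta_Q'$ in (2) is at most $-1/2$, then $s/\mu=1/(1-4cy)\ge e^{4cy}$. Otherwise $s/\mu\ge1/(2c\mu^q)\ge e^{4cB}$ for small $\mu$. So $H(\mu)=\log\mu/(4c)$ works.
- Let $q>0$, $p-q>1$ and $p+q\ge2$. For $y\ge\varepsilon$ and small $\mu$, the argument of $\theta_Q'$ is at least $\varepsilon\mu^{1-p}/2$. Hence $s\ge\varepsilon/(2c)$, and $H=0$ works for small $\delta$. □

**Theorem 4.3.** *Let $\bar a=1$, $c>0$, and let $(p,q)$ lie outside $\{p<1,\ 0<q\le1\}$. The update (2) gives a convergent method for every $\theta\in\mathcal F$ if and only if one of the conditions (i)–(iii) of Lemma 4.1 holds. Otherwise some $\theta\in\mathcal F$ gives a method that is not dually convergent.*

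*Proof:* Sufficiency follows from Lemma 4.1 and Proposition 4.1. For $q\le0$ and $1\le p+q<2$, the kernel $\theta_Q$ fails by Proposition 4.3. Three cases remain:

$$q<0,\ p+q<1;\qquad0<q<1,\ p\ge1;\qquad q>1.$$

Choose $T>|q|+2$, and if $q>1$ require also $T-T/q>q$. Since $q\ne1$, the interval $[0,1]$ has an open subinterval disjoint from $[q-1,q]+T\mathbb Z$. Let $\omega_0\ge0$ be a nonzero smooth $T$-periodic function supported in the translates of that subinterval. Put $\omega_A=1+A\omega_0$ with $A>0$.

Define $\Psi'(v)=e^{-\beta v}\omega_A(v)$ on the half-line $\{qv\le0\}$. Continue $\Psi'$ smoothly and positively so that it equals $1$ far out on the other half-line, and set $\Psi(0)=0$.

Let $u$ be very negative with $qu\in T\mathbb Z$. In logarithmic coordinates, consider the steps from $u$ to $u+1$, from $u+1$ to $u$, and from $u$ to $u-T/|q|$. By (5) their values are

$$y^+=\int_0^1e^{-\beta v}\omega_A(v)\,dv,\qquad y^-=-\int_{-1}^0e^{-\beta v}\,dv,\qquad y^0=-\int_{-T/|q|}^0e^{-\beta v}\omega_A(v)\,dv.$$

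None of them depends on $u$. Choose $A$ with $y^++y^->0$, and then $K\in\mathbb N$ with $K(y^++y^-)+y^0\ge1$. Take the first two steps $K$ times, then the third, and repeat forever. This path is vanishing and $(2K+1)$-positive. By Proposition 3.3 it only remains to ensure (3).

- If $q<0$ and $p+q<1$, then $-\beta<1$, so $\Psi'(v)=O(e^v)$ at $+\infty$.
- If $0<q<1$ and $p\ge1$, then $\beta\ge0$, so $\Psi(-\infty)=-\infty$.
- If $q>1$, none of the three steps involves $\Psi'$ on $(q,T-T/q)+T\mathbb Z$. Enlarge $\Psi'$ smoothly on the negative part of this set so that $\Psi(-\infty)=-\infty$.

In each case the other requirements of (3) hold by construction. □

**Remark 4:** Every pair with $p+q\ge2$, $q>0$ and $q\ne1$ falls under the negative part of Theorem 4.3. For these pairs even the dual assertion of [5, Proposition 4.4] fails. The proof of [5, Proposition 4.3] applies a bound on $\psi'$ at arguments as small as $c\mu^q$. That bound is available only away from zero, while $c\mu^q\to0$ when $q>0$.

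### 4.2 Failure on a linear program

The objectives in Proposition 3.3 oscillate infinitely often. We close with an example in which the data are linear. Convergence to a non-optimal point of a linear program is known for a different algorithm, affine scaling with long steps [14].

Consider the problem of minimizing $t$ over $(t,w)\in\mathbb R^2$ subject to

$$w-3\le0,\quad-w-3\le0,\quad1+w-t\le0,\quad1-w-t\le0,\quad-t\le0.\tag{15}$$

It satisfies (A1) and (A2). Its only solution is $(1,0)$, and $f^*=1$.

**Theorem 4.4.** *In each of the following settings, Algorithm 1 with the update (2) and constant $r^k$ has a bounded run on (15) such that the multipliers converge, $d(\mu^k)\to0<f^*$, and all limit points of $\{x^k\}$ and $\{\bar x^k\}$ are infeasible.*

1) *$\bar a=1$, any $q\ge10$, $p\in\mathbb R$ and $c>0$, and a suitable $C^\infty$ kernel $\theta\in\mathcal F$.*

2) *$(p,q)=(1,0)$, any $\theta\in\mathcal F$ and $c>0$, and $\bar a$ large enough. For the exponential method the penalty parameters $r^k/a_i^k$ can be kept in $[1/2,15]$.*

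*Proof:* For large $k$, put $x^k=(t_k,\,2(-1)^k)$, where $t_k\to0$ is fixed below. Put $\mu_5^k=1-2^{2-k}$ and

$$(\mu_1^k,\dots,\mu_4^k)=\begin{cases}2^{-k}(5,7,3,1),&k\text{ even},\\2^{-k}(7,5,1,3),&k\text{ odd}.\end{cases}$$

Then $\mu_1^k-\mu_2^k+\mu_3^k-\mu_4^k=0$ and $\mu_3^k+\mu_4^k+\mu_5^k=1$. So $\ell(\cdot,\mu^k)$ is constant, with value $d(\mu^k)=-32\cdot2^{-k}$. All limit points of the iterates and of their averages have $t=0$ and are infeasible. By (1), only the multiplier updates remain to be arranged.

For even $k$ the data are as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $g_i(x^k)$ | $-1$ | $-5$ | $3-t_k$ | $-1-t_k$ |
| $\mu_i^k/\mu_i^{k-1}$ | $5/14$ | $7/10$ | $3/2$ | $1/6$ |

For odd $k$, exchange columns 1 and 2, and columns 3 and 4. In each column, $g_i(x^k)$ has the sign of $\mu_i^k-\mu_i^{k-1}$ when $k$ is large. We define $t_k$ by $\mu_5^k=U(-t_k/r,\mu_5^{k-1})$, which gives $t_k\to0$.

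1) Take $r=1$ and $\Psi(v)=v$ for $v\ge-1$. This fixes $t_k$ for large $k$. For $i\le4$, put $u=\log\mu_i^{k-1}$ and $h=\log(\mu_i^k/\mu_i^{k-1})$. By (4), the update holds exactly when $\Psi'$ has integral $e^{(1-p)u}|g_i(x^k)|>0$ over the interval with endpoints $qu$ and $qu+h$.

Under $v\mapsto e^{v/q}$, these intervals become multiples, by powers of $2$, of

$$\big[4,\ 4(3/2)^{1/q}\big],\quad\big[5(7/10)^{1/q},\ 5\big],\quad\big[6^{1-1/q},\ 6\big],\quad\big[7(5/14)^{1/q},\ 7\big],$$

and no multiple occurs twice. For $q\ge10$ the four displayed intervals lie in $[4,4.2]$, $[4.8,5]$, $(5,6]$ and $[6.3,7]$, respectively. For the third one, note that $6^9>5^{10}$.

So the intervals on which the integral of $\Psi'$ is prescribed are pairwise disjoint. They tend to $-\infty$, and they lie in $(-\infty,-2)$ if the run starts at a large enough $k$. We can therefore extend $\Psi'$ to a smooth positive function that has all the prescribed integrals, and integral at least $1$ over each gap between consecutive intervals. Then (3) holds.

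2) For $i\le4$ the update holds if

$$\frac r{a_i^{k-1}}=\frac{g_i(x^k)}{\psi(c\mu_i^k/\mu_i^{k-1})-\psi(c)}.$$

As $k\to\infty$, the right-hand side approaches one of four positive numbers, which do not depend on $r$. Choose $r$ above all four and $r/\bar a$ below all four. For $\theta(t)=e^t$ the numbers are $1/\log(14/5)$, $5/\log(10/7)$, $3/\log(3/2)$ and $1/\log6$, and they lie in $(1/2,15)$. □
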